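# The Sharp Value Error of the Expected-Length Model of Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Expected-Length Model (ELM) discounts an option by its mean duration, whereas the exact Multi-Time Model (MTM) uses the random duration. Abel, Winder, desJardins and Littman bounded the resulting value error in goal-based problems, but their bound diverges as the discount factor $\gamma$ tends to one. We show that the worst-case error vanishes in this limit, and we determine its rate and leading constant. Let $\kappa$ bound the variance-to-mean ratio of option durations, and let $\theta=\kappa\ln(1/\gamma)$. The error is at most $c_*\sqrt\theta+\theta/2$, where $c_*\approx0.35$ is defined by a differential equation. No termination assumption is needed. The constant is optimal for ELM, and no model built from the same statistics has a smaller one. Under the termination assumption of the original theorem, the optimal constant falls to $1/(e\sqrt2)$. We also extend the guarantee to general rewards, which was left open.

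## 1 Introduction

An agent that plans with options [Sutton *et al.*, 1999] must decide how much to discount whatever follows each option. The Multi-Time Model [Precup and Sutton, 1998] does this exactly, using the joint law of the option's duration and final state. Abel *et al.* [2019] proposed the simpler Expected-Length Model, which keeps the law of the final state but only the mean of the duration.

Their main theorem bounds the difference between the two value functions in goal-based stochastic shortest path problems (SSPs), for options that may terminate in every state. The bound does not account for the accuracy seen in their experiments. Suppose that $\gamma=0.99$ and that durations have mean 10 and standard deviation 2. All values lie in $[0,1]$, and the bound exceeds 9. The authors note that it is loose, and they leave the removal of both assumptions to future work.

We determine the worst-case error to leading order. For the parameters above, our bound is below $0.025$. In general the error is about $C\sqrt\theta$ times the largest possible value, with $C$ given below.

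| | Arbitrary options | Termination probability at least a fixed $\beta_{\min}$ |
|---|---|---|
| Goal reward | $c_*\in(0.347,\,0.351)$ | $1/(e\sqrt2)\approx0.260$ |
| General rewards | $\sqrt\pi/4\approx0.443$ | $1/(2\sqrt2)\approx0.354$ |

The upper bounds are deterministic and hold for every $\gamma$, with explicit remainders. They do not depend on the number of states or on the number of options executed. Each constant has a matching lower bound as $\gamma\to1$. For $\sqrt\pi/4$, the lower bound concerns ELM's transition model paired with exact option rewards. The other three concern ELM itself.

## 2 Background

We consider a finite Markov Decision Process (MDP) with rewards in $[0,R_{\max}]$ and discount factor $\gamma=e^{-\lambda}\in(0,1)$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

**Definition 1** (Option). *An option consists of an initiation set, a policy, and a termination probability $\beta(s)$ for each state.*

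Running option $o$ from a state $s$ in its initiation set produces a duration $k\ge1$, a final state, and rewards $r_1,\dots,r_k$. There are finitely many options. Each duration has finite mean $\mu=\mu(s,o)$ and finite variance $\sigma^2=\sigma^2(s,o)$. We abbreviate
$$g=\gamma^{\mu},\qquad h=\mathbb E[\gamma^k],\qquad \bar\mu=\max_{s,o}\mu(s,o).$$

**Definition 2** (MTM and ELM). *The Multi-Time Model is*
$$T_\gamma(s'\mid s,o)=\mathbb E[\gamma^k\,\mathbf 1\{o\text{ ends in }s'\}],\qquad R_\gamma(s,o)=\mathbb E\sum_{i=1}^k\gamma^ir_i .$$
*The Expected-Length Model is*
$$T_\mu(s'\mid s,o)=\gamma^{\mu}\Pr(s'\mid s,o),\qquad R_\mu(s,o)=\gamma^{\mu}\,\mathbb E\sum_{i=1}^kr_i .$$

For a stationary, possibly randomized, policy $\pi$ over options, the two Bellman equations define the true value $V^\pi_\gamma$ and the ELM value $V^\pi_\mu$.

We discount $r_i$ by $\gamma^i$, so that a goal reward equals the transition weight into the goal, as in Lemma 2 of Abel *et al.* [2019]. Their Definition 2 uses $\gamma^{i-1}$. That convention multiplies $V_\gamma^\pi$ by $e^\lambda=1+O(\lambda)$ and changes none of our leading constants.

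## 3 The Value Error of the Expected-Length Model

### 3.1 Main Idea

Both models can be evaluated on the same trajectory, using different clocks. Fix a policy and an initial state $s_0$. Let the $n$th option $o_n$ start in $s_n$ and last $k_n$ steps, and let $\mu_n,g_n,h_n$ be the quantities above for $(s_n,o_n)$. Define
$$A_n=\sum_{i<n}\mu_i,\qquad M_n=\sum_{i<n}(k_i-\mu_i),\qquad G_n=e^{-\lambda A_n},\qquad Z_n=G_ne^{-\lambda M_n}.$$
After $n$ options, ELM's clock reads $A_n$ and the true clock reads $A_n+M_n$. Unrolling the Bellman equations gives
$$V_\gamma^\pi(s_0)=\mathbb E\sum_{n\ge0}Z_nR_\gamma(s_n,o_n),\qquad V_\mu^\pi(s_0)=\mathbb E\sum_{n\ge0}G_nR_\mu(s_n,o_n).\tag{1}$$

Let $\mathcal F_n$ be the history up to and including the choice of $o_n$. The clock difference $M_n$ is an $\mathcal F_n$-martingale, and $A_{n+1}$ is $\mathcal F_n$-measurable. Timing errors therefore tend to cancel. The following parameter controls what remains.

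**Definition 3** (Dispersion). *The options have dispersion at most $\kappa>0$ if $\sigma^2(s,o)\le\kappa\,\mu(s,o)$ whenever $o$ can be initiated in $s$. Throughout, $\kappa$ is such a bound and $\theta=\lambda\kappa$.*

Over the effective horizon $1/\lambda$, the clocks separate by about $\sqrt{\kappa/\lambda}$ steps. This changes the discount by about $\sqrt\theta$.

### 3.2 Intuition

**Example 1.** *An option lasts $m+d$ or $m-d$ steps with equal probability. The long run ends at a goal worth 1, and the short run ends at a dead end.*

The true value is $\gamma^{m+d}/2$, and ELM reports $\gamma^m/2$. With $m\approx1/(2\lambda)$ and $d\approx\sqrt{\kappa m}$, the difference is about $0.21\sqrt\theta$ for small $\lambda$. The timing error has mean zero, but only its positive values are rewarded.

A sequence of options can do more damage, because the trajectory can continue until the clock difference is large and only then enter the goal. Finding the worst case amounts to choosing both a martingale and a time to stop it.

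### 3.3 Difficulty of Bounding the Error One Option at a Time

Theorem 1 of Abel *et al.* [2019] is stated for a common mean $\mu$ and variance $\sigma^2$. For a unit goal reward and a parameter $\tau>1$, its bound is
$$B=\frac{\varepsilon(1-g/2)}{(1-g)(1-g+\varepsilon g/2)},\qquad \varepsilon=\gamma^{\mu-\tau}(2\tau+1)e^{-\beta_{\min}},$$
with failure probability $\delta=\sigma^2/\tau^2$. Since $B\ge\min(1,\varepsilon)/(1-g)$ and $\varepsilon>\gamma^{\mu-\tau}$, we have $B>g/(1-g)$. Thus $B$ exceeds 1 whenever $\gamma^\mu\ge1/2$.

For longer options $B$ can be small. However, $V_\mu^\pi\le g$, and Chebyshev's inequality gives $V_\gamma^\pi\le\min(1,\gamma^{\mu-\tau})+\delta$. If $\delta$ is charged as an additive error, the resulting bound $B+\delta$ exceeds both of the values being compared.

Sharper estimates for single options would not suffice. When the final state reveals the duration, the $\ell_1$ distance between the two transition models is $\mathbb E|\gamma^k-\gamma^\mu|\approx\lambda\,\mathbb E|k-\mu|$. The usual simulation argument divides this by $1-g\approx\lambda\mu$, and the quotient does not vanish as $\gamma\to1$. We need the cancellation between options.

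### 3.4 Analysis

The original theorem makes both of the following assumptions. Each result below says which of them it uses. Proofs are in the appendix.

**Assumption 1** (Goal-based SSP). *There is an absorbing goal state at which every option terminates. The reward is 1 on entering the goal and 0 otherwise.*

**Assumption 2.** *Every option has $\beta(s)\ge\beta_{\min}>0$ in every state.*

We do not require the goal to be reached with probability one. Our first lemma compares the discounts that the two models assign to a single option.

**Lemma 1.** *For every state and option, $(1-\theta/2)(1-g)\le1-h\le1-g$.*

The second reduces the value error to the clock difference on arrival at the goal.

**Lemma 2.** *Under Assumption 1, let $N$ be the number of options executed until the goal is entered, and put $E_\pm=\lambda\,\mathbb E[G_NM_N^\pm;\,N<\infty]$. Then*
$$-E_+\le V_\gamma^\pi(s_0)-V_\mu^\pi(s_0)\le E_-+\theta/2 .$$

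The third defines our constant and solves the stopping problem of Section 3.2.

**Lemma 3.** *The equation*
$$U'(q)=2q-U(q)^{-1/2},\qquad q\ge0,\tag{2}$$
*has exactly one bounded positive solution, and this solution is nonincreasing. Define $q_*>0$ by $U(q_*)=q_*^2$, and set $c_*=q_*^2$. Then $0.347<c_*<0.351$.*

*Moreover, there is a function $u:\mathbb R\to(0,\infty)$ with $u(0)=c_*$ and $u(x)\ge x^+$ such that*
$$\mathbb E\,u(x+Y)\le(1+\mathbb E Y^2)\,u(x)\tag{3}$$
*for every $x$ and every square-integrable $Y$ of mean zero.*

These lemmas give the main result.

**Theorem 1.** *Under Assumption 1, for every $\gamma\in(0,1)$, every policy $\pi$ over options, and every state $s$,*
$$-c_*\sqrt\theta\;\le\;V_\gamma^\pi(s)-V_\mu^\pi(s)\;\le\;c_*\sqrt\theta+\frac\theta2 .$$

**Corollary 1.** *Under Assumption 1, an ELM-optimal policy loses at most $2c_*\sqrt\theta+\theta/2$ in true value, relative to the best policy over options.*

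Section 5 shows that $c_*$ cannot be lowered on either side of Theorem 1, or in Corollary 1. The extremal options have rare, large deviations in duration. Assumption 2 limits such deviations.

**Lemma 4.** *Under Assumption 2, $\mu\le1/\beta_{\min}$ and $\sigma^2\le2\mu/\beta_{\min}$. Furthermore, if $1/\eta=\sqrt{\kappa/(2\lambda)}+1/\beta_{\min}$, then*
$$\mathbb E\big[e^{\eta|k-\mu|}-1-\eta|k-\mu|\big]\le\lambda\mu .$$

This yields a smaller constant in the setting of the original theorem.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\gamma$, $\pi$ and $s$,*
$$|V_\gamma^\pi(s)-V_\mu^\pi(s)|\le\frac{\sqrt\theta}{e\sqrt2}+\Big(1+\frac1e\Big)\frac{\lambda}{\beta_{\min}} .$$

**Remark 1.** *By Lemma 4 we may take $\kappa=2/\beta_{\min}$. The leading term is then $e^{-1}\sqrt{\lambda/\beta_{\min}}$, which requires no knowledge of the variances.*

We next drop Assumption 1. Let $V_{\max}=\gamma R_{\max}/(1-\gamma)$. To separate the two parts of ELM, let $\tilde V^\pi$ be the value under ELM's transitions $T_\mu$ and the exact rewards $R_\gamma$.

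**Theorem 3.** *In any MDP, for every $\gamma$, $\pi$ and $s$,*
$$\frac{|V_\gamma^\pi(s)-\tilde V^\pi(s)|}{V_{\max}}\le\frac{\sqrt\pi}4\sqrt\theta+\frac\theta2,\qquad 
\frac{|V_\gamma^\pi(s)-V_\mu^\pi(s)|}{V_{\max}}\le\frac{\sqrt\pi}4\sqrt\theta+\frac\theta2+\lambda\bar\mu ,$$
*where $\sqrt\pi/4\approx0.443$ is the numerical constant. Under Assumption 2,*
$$\frac{|V_\gamma^\pi(s)-V_\mu^\pi(s)|}{V_{\max}}\le\frac{\sqrt\theta}{2\sqrt2}+\frac{5\lambda}{2\beta_{\min}} .$$

**Remark 2.** *A term of order $\lambda\bar\mu$ is necessary, because ELM postpones an option's rewards to its end. With constant reward $R_{\max}$ and a fixed deterministic duration $\mu$, the normalized error is $1-\mu(e^\lambda-1)/(e^{\lambda\mu}-1)=\lambda(\mu-1)/2+O(\lambda^2)$.*

Finally, the square-root term in Theorem 1 comes entirely from the dependence of the mean duration on the final state.

**Proposition 1.** *Under Assumption 1, let $V_c^\pi$ be the value under the model $T_c(s'\mid s,o)=\gamma^{\mathbb E[k\mid s,o,s']}\Pr(s'\mid s,o)$, with reward equal to the transition weight into the goal. Then $0\le V_\gamma^\pi-V_c^\pi\le\theta/2$. In particular, ELM obeys this bound if each option's final state is determined by its initial state.*

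## 4 Related Work

The closest work is Abel *et al.* [2019], which introduced ELM and the question studied here. We know of no later improvement of its value bound.

General comparisons between models descend from the simulation lemma [Kearns and Singh, 2002]. Abel *et al.* [2020] and Khetarpal *et al.* [2021] give versions for options. Lobel and Parr [2024] prove a tight form and apply it to options. Their bound is tight over all perturbations of a given size, so it cannot exploit the cancellation specific to ELM. Harutyunyan *et al.* [2019] study discounting per decision, and Wang *et al.* [2026] compare a backup that uses one fixed high-level discount with the exact backup. Summing variances along a trajectory to save a square root of the horizon is a familiar idea in sample complexity [Azar *et al.*, 2013]. We apply it to the difference between two clocks.

Our tools come from probability. Proving a sharp martingale inequality through a special function is the method of Dubins and Savage [1965] and Burkholder [1984]. Quadratic majorants for mean–variance problems go back at least to Scarf [1958]. We have not seen the function of Lemma 3 or the constant $c_*$ elsewhere. The constants $1/(e\sqrt2)$ and $1/(2\sqrt2)$ are classical quantities for Brownian motion: the optimal discounted stopping value of its position (see Taylor [1968]), and the expected discounted integral of its positive part. Theorem 2 uses an exponential supermartingale in the manner of Freedman [1975]. Our example for $\sqrt\pi/4$ is a discrete form of the parabolic martingale [Protter and Sharpe, 1979; Émery, 1989].

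## 5 Worst-Case Instances

We now show that the leading constants are optimal. Our instances are finite MDPs whose size grows as $\gamma\to1$, so the lower bounds concern guarantees that are uniform over MDPs.

### 5.1 Methodology

We use two families of instances.

**Tree instances.** A *scheme* of variance $v$ is a finite binary tree whose internal nodes carry numbers $y,z>0$ with $yz=v$. It defines a martingale $X$ with $X_0=0$, which moves by $+y$ with probability $z/(y+z)$ and by $-z$ otherwise.

Set $m=\lceil v/\lambda\rceil$ and $L=\sqrt{\kappa/\lambda}$. Make each node a state. From an internal node, a single action leads at random into one of two deterministic corridors that end at the node's children. Their lengths are
$$m+\lfloor Ly\rfloor\qquad\text{and}\qquad m-\lfloor Lz\rfloor,$$
and their probabilities are chosen to make the mean length $m$. Options start and stop exactly at nodes, and leaves are absorbing. For small $\lambda$ the lengths are positive. The variance is $\lfloor Ly\rfloor\lfloor Lz\rfloor\le\kappa m$, so the dispersion is at most $\kappa$.

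The *mirror* instance replaces each length $k$ by $2m-k$ and keeps the probabilities.

**Walk instances.** Let $\nu$ be a nondegenerate law on the positive integers whose support has a largest element $J$. Suppose its hazard rates $\Pr(k=j\mid k\ge j)$, for $1\le j\le J$, are at least $\beta_{\min}$.

A state $(i,t,j)$ records the number of options started, the elapsed time, and the age of the latest option. The initial state is $(0,0,0)$. Action $a_i$ moves $(i-1,t,j)$ to $(i,t+1,1)$, and moves $(i,t,j)$ to $(i,t+1,j+1)$. The $i$th option starts in states with first coordinate $i-1$ and always plays $a_i$. It terminates in $(i,t,j)$ with probability equal to the hazard rate at $j$, and elsewhere with probability one.

We keep the finitely many triples that can occur within $D$ options. We add one-step exit options leading to a goal and to a dead end, and send all unspecified moves to the dead end. Assumption 2 holds, and every duration either has law $\nu$ or equals one. After $n$ options the state reveals $M_n=t-n\mu$.

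In both families, a dead end can be replaced by a long path of one-step options leading to the goal. This changes the values by an arbitrarily small amount, so the results also hold if the goal must be reached almost surely.

### 5.2 Results

**Theorem 4.** *Fix $\alpha>0$. Each statement below holds for all $\gamma$ sufficiently close to one.*

*(a) Fix $\kappa>0$. There are two instances satisfying Assumption 1, with dispersion at most $\kappa$, such that at the initial state $V_\mu-V_\gamma\ge(c_*-\alpha)\sqrt\theta$ in the first and $V_\gamma-V_\mu\ge(c_*-\alpha)\sqrt\theta$ in the second. The instances have the same final-state laws, expected undiscounted option rewards, duration means and duration variances. Hence every prediction based on these statistics errs by at least $(c_*-\alpha)\sqrt\theta$ on one of them. There is also an instance in which an ELM-optimal policy loses at least $2(c_*-\alpha)\sqrt\theta$.*

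*(b) Fix any law $\nu$ as above, and let $\kappa$ be its variance-to-mean ratio. Some walk instance satisfying Assumptions 1 and 2 has a policy with $V_\mu-V_\gamma\ge(\frac1{e\sqrt2}-\alpha)\sqrt\theta$. Some walk instance with general rewards has a policy with $V_\mu-V_\gamma\ge(\frac1{2\sqrt2}-\alpha)\sqrt\theta\,V_{\max}$.*

*(c) Fix $\kappa>0$. Some instance with general rewards and dispersion at most $\kappa$ has $\tilde V-V_\gamma\ge(\frac{\sqrt\pi}4-\alpha)\sqrt\theta\,V_{\max}$.*

By part (a), recording the variance of each duration cannot improve ELM's worst-case leading term. By Proposition 1, recording a mean for each final state reduces the error from order $\sqrt\theta$ to order $\theta$.

## 6 Conclusion

For fixed dispersion, the worst-case value error of ELM in goal-based problems is $(c_*+o(1))\sqrt{\kappa(1-\gamma)}$ as $\gamma\to1$. No model that uses the same statistics does better to leading order. A fixed lower bound on termination probabilities improves the constant but not the rate, and the same rate holds for general rewards when mean durations are bounded.

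Two questions remain. We have not determined the best constant for the full ELM with general rewards and bounded mean durations when Assumption 2 fails. We also have not treated hierarchies in which one expected-length model is built from others.

## Appendix: Proofs

We suppress the policy and initial state. We repeatedly use optional stopping in the following form: a nonnegative supermartingale $S$ satisfies $\mathbb E[S_N;N<\infty]\le\mathbb E S_0$ for every stopping time $N$.

### A.1 Proof of Lemma 1

Jensen's inequality gives $h\ge g$. For the other bound, let $k^*$ have the size-biased law $\Pr(k^*=j)=j\Pr(k=j)/\mu$. Its mean is $\mu+\sigma^2/\mu\le\mu+\kappa$. By Jensen's inequality again,
$$1-h=\lambda\mu\int_0^1\mathbb E\,e^{-\lambda tk^*}\,dt\ \ge\ \lambda\mu\int_0^1e^{-\lambda\mu t}e^{-\theta t}\,dt\ \ge\ \int_0^1\lambda\mu e^{-\lambda\mu t}(1-\theta t)\,dt .$$
The weight $\lambda\mu e^{-\lambda\mu t}$ has mass $1-g$ on $[0,1]$. It is decreasing, so the mean of $t$ under the normalized weight is at most $1/2$. ∎

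### A.2 Proof of Lemma 2

The claim is trivial if $s_0$ is the goal. Otherwise (1) gives
$$V_\gamma-V_\mu=\mathbb E[Z_N-G_N;\,N<\infty].$$
The lower bound follows from
$$G_n-Z_n=G_n(1-e^{-\lambda M_n})\le\lambda G_nM_n^+.\tag{4}$$

Values lie in $[0,1]$, so for the upper bound we may assume $\theta\le2$. Put
$$W_n=G_n(1-\lambda M_n),\qquad S_n=Z_n-(1-\theta/2)W_n .$$
Since $W_n\le Z_n$, we have $S_n\ge(\theta/2)Z_n\ge0$. Also $\mathbb E[Z_{n+1}\mid\mathcal F_n]=h_nZ_n$ and $\mathbb E[W_{n+1}\mid\mathcal F_n]=g_nW_n$. By Lemma 1,
$$S_n-\mathbb E[S_{n+1}\mid\mathcal F_n]=(1-h_n)Z_n-(1-\tfrac\theta2)(1-g_n)W_n\ge(1-\tfrac\theta2)(1-g_n)(Z_n-W_n)\ge0 .$$
Thus $S$ is a nonnegative supermartingale with $S_0=\theta/2$.

If $M_n\ge0$, then $Z_n-G_n\le0$. If $M_n<0$, then $W_n>0$ and $Z_n-G_n=\lambda G_nM_n^-+Z_n-W_n$. In both cases $Z_n-G_n\le\lambda G_nM_n^-+S_n$. Stopping at $N$ finishes the proof. ∎

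### A.3 Proof of Lemma 3

*Existence.* For each integer $n\ge1$, solve (2) backward from $U_n(n)=1/(8n^2)$. The function $F_n=-U_n'=U_n^{-1/2}-2q$ is positive at $n$. Its derivative at any zero is $-2$, so it has no zero to the left of $n$. Hence $U_n$ is decreasing, $|U_n'|\le U_n^{-1/2}$, and the solution extends to $[0,n]$.

From $F_n(1)>0$ we get $U_n(1)<1/4$. Since $|U_n'|\le2$ wherever $U_n\ge1/4$, it follows that $U_n\le9/4$. If $q+1\le n$, then $U_n(q)\ge(2q+3)^{-2}$: otherwise $U_n'\le-1$ on $[q,q+1]$, which forces $U_n(q+1)<0$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded, positive, nonincreasing solution $U$.

*Uniqueness.* Suppose two positive solutions are bounded by $C$. Their difference $d$ satisfies $d'\ge d/(2C^{3/2})$ wherever $d>0$. A positive difference would therefore grow without bound, so the solutions coincide.

*The function $u$.* Let $b=U(0)$. The map $q\mapsto U(q)-q^2$ has derivative $-U^{-1/2}$, so it is a decreasing bijection from $[0,\infty)$ onto $(-\infty,b]$. Let $q(x)$ be its inverse, set $q(x)=0$ for $x>b$, and define
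$$u(x)=x+q(x)^2 .$$
For $x\le b$ we have $u(x)=U(q(x))$ and $q'(x)=-\sqrt{u(x)}$. Therefore $u$ is positive and nondecreasing, $u(x)\ge x^+$, and $u(0)=c_*$. Since $q'$ is nonincreasing, $q$ is concave on $(-\infty,b]$.

For each real $x$, consider the parabola
$$Q_x(w)=w+\Big(q(x)-\sqrt{u(x)}\,(w-x)\Big)^2 .\tag{5}$$
We claim that $Q_x(w)\ge u(w)$ for all $w$. If $w>b$, this holds because $u(w)=w$. If $w\le b$, it suffices to show that the expression in parentheses is at least $q(w)$, which is nonnegative. For $x\le b$, that expression is a tangent line of the concave function $q$. For $x>b$, it equals $\sqrt x\,(x-w)\ge\sqrt b\,(b-w)\ge q(w)$, where the last step uses the tangent at $b$.

For mean-zero $Y$ we have $\mathbb E\,Q_x(x+Y)=u(x)+u(x)\,\mathbb EY^2$. This proves (3).

*Numerical bounds.* Put $a=\sqrt U$ and $F=-U'=1/a-2q\ge0$. Then $a\to0$ as $q\to\infty$. For any smooth $\varphi$, differentiation gives
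$$\frac{d}{dq}\big(F-\varphi(a)\big)=\frac{F\,(1+a^2\varphi'(a))-4a^3}{2a^3}.\tag{6}$$

First take $\varphi(a)=1.7a-0.5$. Then
$$p(a):=4a^3-\varphi(1+a^2\varphi')=1.11a^3+0.85a^2-1.7a+0.5 .$$
We have $p(0.5)=0.00125$, $p'(0.5)=-0.0175$, and $p''\ge1.7$ on $[0,\infty)$. Hence $p\ge0.00125-0.0175^2/3.4>0$ there. By (6), $F-\varphi(a)$ decreases wherever it is negative, so once negative it stays negative. But $\varphi(a)<0\le F$ for large $q$. Thus $F\ge1.7a-0.5$ everywhere.

Next take $\varphi(a)=1.48a^2$. Then
$$\varphi(1+a^2\varphi')-4a^3=a^2(1.48-4a+4.3808a^3).$$
The last factor is minimized at $a^2=4/13.1424$, where it exceeds $0.008$. By (6), $F-\varphi(a)$ increases wherever it is positive. If it were ever positive, then $F=-U'$ would stay above a positive constant, contradicting $U>0$. Thus $F\le1.48a^2$ everywhere.

At $q_*$ we have $a=q_*$ and $F=1/q_*-2q_*$. The two bounds become
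$$3.7q_*^2-0.5q_*\le1\le2q_*^2+1.48q_*^3 .$$
They imply $0.5895<q_*<0.592$, and so $0.347<c_*<0.351$. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Let $X_n=\sqrt{\lambda/\kappa}\,M_n$. Given $\mathcal F_n$, its next increment has mean zero and variance at most $\lambda\mu_n$. By (3), for either sign,
$$\mathbb E[G_{n+1}u(\pm X_{n+1})\mid\mathcal F_n]\le e^{-\lambda\mu_n}(1+\lambda\mu_n)\,G_nu(\pm X_n)\le G_nu(\pm X_n).$$
Since $\lambda M_n=\sqrt\theta\,X_n$ and $u(x)\ge x^+$, optional stopping gives $E_\pm\le\sqrt\theta\,u(0)=c_*\sqrt\theta$. Lemma 2 now yields the theorem.

If $\hat\pi$ is ELM-optimal and $\pi$ is any policy, then
$$V_\gamma^\pi-V_\gamma^{\hat\pi}\le(V_\gamma^\pi-V_\mu^\pi)+(V_\mu^{\hat\pi}-V_\gamma^{\hat\pi}),$$
which gives the corollary. ∎

### A.5 Proof of Lemma 4

Write $\beta=\beta_{\min}$ and $\Psi(t)=\Pr(k>t)$. Assumption 2 gives $\Psi(t+1)\le(1-\beta)\Psi(t)$ for $t\ge0$. Summing over unit intervals,
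$$\int_t^\infty\Psi(w)\,dw\le\Psi(t)/\beta .\tag{7}$$
Taking $t=0$ gives $\mu\le1/\beta$. Integrating (7) over $t\ge0$ gives $\mathbb Ek^2\le2\mu/\beta$.

Let $\Delta=k-\mu$. For $j\ge2$, (7) implies
$$\mathbb E(\Delta^+)^{j+1}=(j+1)j\int_0^\infty t^{j-1}\int_{\mu+t}^\infty\Psi(w)\,dw\,dt\le\frac{j+1}\beta\,\mathbb E(\Delta^+)^j .$$
The same moment inequality holds for $\Delta^-$, because $\Delta^-\le\mu\le1/\beta$. By induction, $\mathbb E|\Delta|^j\le\frac{j!}2\sigma^2\beta^{2-j}$ for all $j\ge2$.

Put $\ell=\sqrt{\kappa/(2\lambda)}$, so that $1-\eta/\beta=\eta\ell$ and $\eta\le1/\ell$. Summing the exponential series,
$$\mathbb E\big[e^{\eta|\Delta|}-1-\eta|\Delta|\big]\le\frac{\eta^2\sigma^2}{2(1-\eta/\beta)}=\frac{\eta\sigma^2}{2\ell}\le\frac{\sigma^2}{2\ell^2}\le\lambda\mu .\qquad∎$$

### A.6 Proof of Theorem 2

By Lemma 4 we may replace $\kappa$ by $\min(\kappa,2/\beta_{\min})$, so that $\theta/2\le\lambda/\beta_{\min}$. Since $e^x-1-x\le e^{|x|}-1-|x|$, the same lemma gives
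$$\mathbb E\,e^{\pm\eta(k-\mu)}\le1+\lambda\mu\le1/g .$$
Hence $G_ne^{\pm\eta M_n}$ are nonnegative supermartingales starting at 1. Using $x^+\le e^{\eta x}/(e\eta)$, we obtain
$$E_\pm\le\frac\lambda{e\eta}=\frac{\sqrt\theta}{e\sqrt2}+\frac\lambda{e\beta_{\min}} .$$
Lemma 2 completes the proof. ∎

### A.7 Proof of Theorem 3

We use the inequalities $0\le R_\gamma\le V_{\max}(1-h)\le V_{\max}(1-g)$ and the telescoping identities
$$\sum_nG_n(1-g_n)=1,\qquad\mathbb E\sum_nZ_n(1-h_n)=1 .$$
Define $\Phi=\lambda\,\mathbb E\sum_nG_n(1-g_n)M_n^+$.

*Transition error.* As in (1), $\tilde V=\mathbb E\sum_nG_nR_\gamma(s_n,o_n)$. By (4),
$$\frac{\tilde V-V_\gamma}{V_{\max}}\le\mathbb E\sum_n(G_n-Z_n)^+(1-h_n)\le\Phi .$$
For the other direction, write $(Z_n-G_n)^+=(G_n-Z_n)^++Z_n-G_n$. By Lemma 1,
$$\frac{V_\gamma-\tilde V}{V_{\max}}\le\Phi+1-\mathbb E\sum_nG_n(1-h_n)\le\Phi+\frac\theta2 .$$

*Reward error.* Since $\gamma^i-\gamma^\mu\le\lambda\mu\gamma^i$,
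$$R_\gamma-R_\mu\le\lambda\mu R_\gamma\le\lambda\bar\mu\,V_{\max}(1-g).$$
Since $\gamma^\mu-\gamma^i\le g\lambda(i-1)$ and $\mathbb Ek^2\le\mu(\mu+\kappa)$,
$$R_\mu-R_\gamma\le R_{\max}\,g\mu\,\frac{\lambda\mu+\theta}2\le V_{\max}(1-g)\,\frac{\lambda\bar\mu+\theta}2 .$$
The last step uses $R_{\max}=V_{\max}(e^\lambda-1)$ and $\mu(e^\lambda-1)\le e^{\lambda\mu}-1$. Multiply these two bounds by $G_n$, sum over $n$, and add the transition error of the same sign. This gives
$$|V_\gamma-V_\mu|/V_{\max}\le\Phi+\theta/2+\lambda\bar\mu .\tag{8}$$

*Bounding $\Phi$ in general.* For $t\ge0$, let $n(t)$ be the index with $A_{n(t)}\le t<A_{n(t)+1}$. It is a bounded stopping time, because $A_{n+1}$ is $\mathcal F_n$-measurable and $A_n\ge n$. Hence $\mathbb EM_{n(t)}=0$ and $\mathbb EM_{n(t)}^2\le\kappa\,\mathbb EA_{n(t)}\le\kappa t$. It follows that $\mathbb EM_{n(t)}^+=\frac12\mathbb E|M_{n(t)}|\le\frac12\sqrt{\kappa t}$, and
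$$\Phi=\lambda\int_0^\infty\lambda e^{-\lambda t}\,\mathbb EM_{n(t)}^+\,dt\le\frac{\Gamma(3/2)}2\sqrt\theta=\frac{\sqrt\pi}4\sqrt\theta .$$
This proves the first two claims.

*Bounding $\Phi$ under Assumption 2.* Again we may assume $\kappa\le2/\beta_{\min}$. Let $f(x)=x^++e^{-\eta|x|}/(2\eta)$. This function is $C^2$, with $f''(x)=\frac\eta2e^{-\eta|x|}$ and $f''(x+y)\le f''(x)e^{\eta|y|}$. Taylor's formula and Lemma 4 give
$$\mathbb Ef(x+k-\mu)\le f(x)+\frac{f''(x)}{\eta^2}\,\lambda\mu=x^++(1+\lambda\mu)\frac{e^{-\eta|x|}}{2\eta}.$$
Since $g(1+\lambda\mu)\le1$, we obtain
$$(1-g)x^++g\,\mathbb Ef(x+k-\mu)\le f(x).$$
Apply this at $x=M_n$, multiply by $G_n$, take expectations and telescope. The result is
$$\Phi\le\lambda f(0)=\frac{\sqrt\theta}{2\sqrt2}+\frac\lambda{2\beta_{\min}} .$$
The other two terms in (8) are each at most $\lambda/\beta_{\min}$. ∎

### A.8 Proof of Proposition 1

Jensen's inequality gives $T_c\le T_\gamma$ entrywise, and hence $V_c\le V_\gamma$. It also gives $g_c:=\sum_{s'}T_c(s'\mid s,o)\ge g$. We may assume $\theta\le2$. Lemma 1 then implies $1-h\ge(1-\theta/2)(1-g_c)$, that is, $h-g_c\le\frac\theta2(1-g_c)$.

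Let $d=\max_s(V_\gamma(s)-V_c(s))$. Subtract the two Bellman equations at a maximizing state, and use that the goal reward and all values are at most 1. This gives $d\le\frac\theta2(1-\bar g_c)+\bar g_cd$, where $\bar g_c\le\gamma$ is the average of $g_c$ under the policy at that state. Therefore $d\le\theta/2$. ∎

### A.9 Proof of Theorem 4

Fix a scheme and $\kappa$, and let $\lambda\to0$. Then $L\to\infty$, $L/m\to0$ and $\lambda m\to v$. The branch probabilities of the tree instance converge to those of the scheme. At each node of depth $n$ we have $M_n/L\to X_n$. Since $\lambda L=\sqrt\theta\to0$,
$$\frac{G_n-Z_n}{\sqrt\theta}\longrightarrow e^{-nv}X_n .\tag{9}$$
In the mirror instance the limit has the opposite sign. The tree is finite, so these limits commute with expectations.

**(a)** Fix $H>0$ and an integer $D$, and let $v=H/D$. With $q$ and $u$ as in A.3, define
$$y(x)=q(x)/\sqrt{u(x)},\qquad x\le0 .$$
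Since $q(x)^2=u(x)-x$, we have $y(x)\ge1$.

The scheme is as follows. From position $x$, the martingale either moves up by $y(x)$ and enters the goal, or moves down by $v/y(x)$ and continues. After $D$ downward moves it enters a dead end. Until an upward move occurs, it stays in $[-H,0]$. Let $\zeta\le D$ be the total number of moves.

We compare $u$ with the parabola (5) at the two successors of $x$. The tangent to $q$ at $x$ is decreasing, is nonnegative at $b$, and vanishes at $x+y(x)$. Hence $x+y(x)\ge b$, and
$$u(x+y(x))=x+y(x)=Q_x(x+y(x)).$$
The functions $u$ and $Q_x$ have the same value and derivative at $x$. Their second derivatives are bounded on $[-H,0]$, uniformly in $x\in[-H,0]$. They therefore differ by $O_H(v^2)$ at $x-v/y(x)$. For the increment $Y$ of the scheme, it follows that
$$e^{-v}\,\mathbb E\,u(x+Y)=e^{-v}(1+v)u(x)+O_H(v^2)=u(x)+O_H(v^2).$$

Summing over at most $D$ moves gives $\mathbb E[e^{-v\zeta}u(X_\zeta)]=c_*+O_H(v)$. At the goal, $u(X_\zeta)=X_\zeta$. The dead end contributes at most $e^{-H}u(0)$. Thus
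$$\mathbb E[e^{-v\zeta}X_\zeta;\ \text{goal}]\ge c_*(1-e^{-H})-O_H(v).$$
Choose $H$ and then $D$ so that the right side exceeds $c_*-\alpha$. By (9), the tree instance and its mirror have the two claimed errors for all small $\lambda$.

The two instances share the listed statistics, and hence the same ELM value. Their true values differ by at least $2(c_*-\alpha)\sqrt\theta$, so any common prediction errs by at least half of this on one of them.

For the planning claim, merge the two roots and offer one option for each tree. ELM values the two choices equally, so the worse one is ELM-optimal.

**(b)** *Goal reward.* Let $\xi>0$ solve $\mathbb E\,e^{\xi(k-\mu)}=e^{\lambda\mu}$ for $k\sim\nu$. A Taylor expansion gives $\xi\sim\sqrt{2\lambda/\kappa}$ as $\lambda\to0$.

For the untruncated walk, let $\zeta$ be the first $n$ with $M_n\ge1/\xi$. Up to that time $M_n\le1/\xi+J$. The martingale $G_ne^{\xi M_n}$, stopped at $\zeta$, is therefore bounded, and it tends to zero on $\{\zeta=\infty\}$. Optional stopping gives
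$$\mathbb E[G_\zeta;\,\zeta<\infty]\ge e^{-1-\xi J}=e^{-1}-o(1).$$
Choose $D=D(\lambda)$ so large that $\mathbb E[G_\zeta;\zeta\le D]\ge e^{-1}-o(1)$. Let the policy exit to the goal at time $\zeta$ if $\zeta\le D$, and otherwise exit to the dead end after $D$ options. Then
$$V_\mu-V_\gamma\ge\gamma\,(1-e^{-\lambda/\xi})\,\mathbb E[G_\zeta;\,\zeta\le D]\ge(1-o(1))\frac{\sqrt\theta}{e\sqrt2}.$$

*General rewards.* Pay $R_{\max}$ on entering $(n+1,t,j)$ if $t-j-n\mu>0$, and pay zero otherwise. This rewards every step of exactly those options that start with $M_n>0$. Let the policy run $D=\lceil\lambda^{-2}\rceil$ options and then exit. Using $1-e^{-x}\ge x-x^2/2$ for $x\ge0$,
$$\frac{\tilde V-V_\gamma}{V_{\max}}=(1-h)\sum_{n<D}g^n\,\mathbb E\big[1-e^{-\lambda M_n^+}\big]\ge(1-h)\sum_{n<D}g^n\Big(\lambda\,\mathbb EM_n^+-\frac{\lambda^2n\sigma^2}2\Big).$$
By the central limit theorem and uniform integrability, $\mathbb EM_n^+\sim\sigma\sqrt{n/(2\pi)}$. Also $1-h\sim\lambda\mu$ and $\sum_{n<D}g^n\sqrt n\sim\Gamma(3/2)(\lambda\mu)^{-3/2}$. The right side is therefore $(1+o(1))\sqrt\theta/(2\sqrt2)-O(\lambda)$. By the reward estimates in A.7, $|V_\mu-\tilde V|/V_{\max}=O(\lambda)$, which proves the claim.

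**(c)** Use the scheme of depth $D$ with $|X_n|=\sqrt{nv}$. At depth $n$ its two step sizes are $\sqrt v\,(\sqrt{n+1}\pm\sqrt n)$, whose product is $v$. Since $\mathbb EX_n=0$, we have $\mathbb EX_n^+=\frac12\sqrt{nv}$.

Pay $R_{\max}$ at every step of each option that starts at an internal node with $X_n>0$, and zero otherwise. For such options $R_\gamma/V_{\max}=1-h\to1-e^{-v}$. By (9),
$$\frac{\tilde V-V_\gamma}{\sqrt\theta\,V_{\max}}\longrightarrow\frac12\sum_{n<D}(1-e^{-v})\,e^{-nv}\sqrt{nv}.$$
As $D\to\infty$ and then $v\to0$, the right side tends to $\frac12\int_0^\infty e^{-t}\sqrt t\,dt=\sqrt\pi/4$. Fixing $v$ and $D$ for which it exceeds $\sqrt\pi/4-\alpha$ completes the proof. ∎
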